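\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1in]{geometry}

\newenvironment{proof}{\paragraph{\bf Proof:}}{\hspace*{\fill}\(\Box\)\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\sV}{\mathcal{V}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\Tu}{T^{\uparrow}}
\newcommand{\Td}{T^{\downarrow}}
\newcommand{\Time}{\mathrm{Time}}

\title{Convergence Time of Iterative Approximate Byzantine Consensus in Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how fast iterative approximate Byzantine consensus (IABC) algorithms can be. Such an algorithm keeps one real number per node and has no clock. The directed graphs that admit one are known exactly, but the standard bounds on convergence time are exponential in the number $n$ of nodes. Suppose that the inputs lie in $[0,1]$ and that up to $f$ nodes are faulty, where $1\le f\le n/60$. For {\em monotone} algorithms, a class that contains the trimmed mean, we show that the optimal worst-case time to agree within $\epsilon\le 1/4$ is
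\[
\Theta\!\left(\frac{n^2}{\epsilon}\right)\ \mbox{ if }\epsilon\ge\frac1n,
\qquad\qquad
\Theta\!\left(\frac{n^3\log(1/\epsilon)}{\log n}\right)\ \mbox{ if }\epsilon\le\frac1n .
\]
One explicit rule, which knows only $n$, $f$ and $\epsilon$, attains these bounds in every feasible graph. The lower bound holds even if each node has its own rule, designed for the graph.

A nearly quadratic cost remains without monotonicity. For each fixed $\epsilon<1/2$, the optimal time of continuous algorithms is $\Theta(n^2)$. If $f\ge 4\log_2 n$, then $\Omega(n^2/\log n)$ iterations are needed by {\em every} algorithm in which all nodes apply one function to their own state and the multiset of received values. No regularity of that function is assumed. In contrast, $n\lceil\log_2(1/\epsilon)\rceil$ iterations suffice when the nodes know the iteration number.
\end{abstract}

\section{Introduction}
\label{s_intro}

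Approximate Byzantine consensus, formulated by Dolev et al.\ \cite{Dolev}, asks the fault-free nodes of a network to bring their real-valued states close together while up to $f$ other nodes behave arbitrarily. Vaidya, Tseng and Liang \cite{VTL} studied the simplest algorithms for this task in synchronous directed networks. These {\em iterative approximate Byzantine consensus} (IABC) algorithms are defined by three requirements.
\begin{itemize}
\item {\em Minimal state:} A node stores and transmits one real number, initially its input. Its update rule does not depend on time.
\item {\em Validity:} The interval spanned by the fault-free states never expands at either end.
\item {\em Convergence:} The length of this interval tends to 0.
\end{itemize}
The graphs in which these requirements can be met are characterized in \cite{VTL}; see \cite{LeBlanc} for related fault models. Vaidya \cite{Matrix} then represented the trimmed mean algorithm as a product of row stochastic matrices, and this representation was later applied to vector consensus \cite{Vector} and to optimization \cite{SuVaidya}. The time bounds in \cite{VTL,Matrix} are at least exponential in $n$.

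By validity, each iteration of {\em any} IABC algorithm multiplies the vector of fault-free states by some row stochastic matrix. We ask how quickly the states can be brought together when every row of this matrix must be chosen from local information. For inputs in $[0,1]$ and accuracy $\epsilon$, put $\kappa=\min(n,1/\epsilon)$. We prove the following. All lower bounds assume $1\le f\le n/60$.
\begin{itemize}
\item For $\epsilon\le1/2$, a monotone and continuous rule that knows $n$, $f$ and $\epsilon$ needs $O(n^2\kappa\log_\kappa(1/\epsilon))$ iterations in every feasible graph (Theorem \ref{t_upper}).
\item In one explicit feasible graph, every monotone algorithm needs $\Omega(n^2\kappa\log_\kappa(1/\epsilon))$ iterations, for every $\epsilon\le 1/4$ (Theorem \ref{t_monotone}).
\item For $\epsilon<1/2$, every continuous algorithm needs $\Omega(n^2)$ iterations in the same graph (Theorem \ref{t_continuous}).
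\item For $\epsilon<1/2$ and $f\ge4\log_2n$, there is a feasible graph in which every {\em uniform} algorithm needs $\Omega(n^2/\log n)$ iterations (Theorem \ref{t_uniform}). Uniform means that all nodes apply the same function to their own state and the multiset of received values.
\end{itemize}

The lower bounds are the main contribution. The last one allows a node to hide unlimited memory, and messages to its neighbors, in the digits of its state. It rests on the observation that faulty nodes can use validity to {\em freeze} a fault-free node, so that no information passes through it. Frozen nodes cut the network into stages, and a fixed point argument places these stages so that they must be released one at a time. Each release waits for a signal to travel around a cycle of length $\Omega(n)$.

The closest earlier results concern networks without Byzantine nodes. Olshevsky and Tsitsiklis showed that linear consensus iterations can be exponentially slow \cite{OT09}, and proved a quadratic lower bound for smooth single-state rules that must compute the {\em average} on a path \cite{OT11}. Our bounds require no smoothness and do not prescribe the limit. Charron-Bost, F\"ugger and Nowak \cite{CFN} obtained $O(n\log(1/\epsilon))$ time in rooted dynamic networks, using a round counter and two values per message. F\"ugger, Nowak and Schwarz \cite{FNS} proved this optimal for that model. Section \ref{s_extend} shows that a counter gives the same order of time here. Thus our lower bounds measure the cost of having no clock.

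\section{Network and Failure Models}

\paragraph{Network Model:}
The nodes communicate in synchronous iterations over a simple directed graph $G(\sV,\sE)$ with $n\ge2$ nodes and no self-loops. We write $N_i^-$ for the set of incoming neighbors of node $i$, and say that $i$ {\em listens to} $N_i^-$. A node can tell on which edge each message arrived.

\paragraph{Failure Model:}
An unknown set $\sF$ of at most $f$ nodes is faulty, where $f\ge1$. The faulty nodes know the algorithm and all the states. They may send arbitrary values, and different values to different neighbors.

\begin{definition}
\label{d_feasible}
Given $F\subset\sV$, a set $L\subseteq\sV-F$ is {\em closed} if each node of $L$ has at most $f$ incoming neighbors outside $L\cup F$. The graph is {\em feasible} if, for every $F$ with $|F|\le f$, any two non-empty closed sets intersect.
\end{definition}

A graph admits an algorithm that meets the three requirements of Section \ref{s_intro} if and only if it is feasible. Every node of a feasible graph has at least $2f+1$ incoming neighbors. Both facts are proved in \cite{VTL}, and we consider only feasible graphs.

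\section{Iterative Approximate Byzantine Consensus (IABC)}

Let $v_i[t]$ be the state of node $i$ at time $t$, that is, after $t$ iterations. Its input is $v_i[0]$. In iteration $t$, a fault-free node sends $v_i[t-1]$ on its outgoing edges, receives a vector $r_i[t]$ indexed by $N_i^-$, and sets
\[
v_i[t]=Z_i(r_i[t],v_i[t-1]).
\]
The functions $Z_i$ may be chosen with knowledge of $G$, $f$ and $\epsilon$. Let $U[t]$ and $\mu[t]$ be the largest and smallest fault-free states at time $t$. Throughout, an {\em algorithm} must satisfy validity: for all inputs and all faulty behavior, $U[t]\le U[t-1]$ and $\mu[t]\ge\mu[t-1]$.

We define $\Time(\epsilon)$ as the least $t$ such that $U[t]-\mu[t]\le\epsilon$ in every execution with fault-free inputs in $[0,1]$. It is infinite if there is no such $t$.

\begin{definition}
An algorithm is {\em monotone} if every $Z_i$ is non-decreasing in each argument, and {\em continuous} if every $Z_i$ is continuous. It is {\em uniform} if all nodes apply one and the same function to their own state and the multiset of received values.
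\end{definition}

The trimmed mean algorithm of \cite{VTL,Matrix} has all three properties.

Suppose that a node has state $x$. Let $l$ be the minimum of $x$ and the $(f+1)$-th smallest value it receives. Let $h$ be the maximum of $x$ and the $(f+1)$-th largest value it receives. We call $[l,h]$ the {\em safe interval} of the node.

To state our algorithm, let $0<\epsilon\le1/2$ and $\kappa=\min(n,1/\epsilon)$, and define the scales
\[
d_k=\kappa^{-1}(4n)^{-k},\qquad k=0,1,2,\dots
\]
For $w\ge0$, let $\varphi(w)$ be the total length of the set
\[
[0,w]\ \cap\bigcup_{k\ \mathrm{odd}}(d_{k+1},d_k],
\]
and let $\psi(w)=w-\varphi(w)$. Both functions are continuous, non-negative and non-decreasing.

\vspace*{8pt}\hrule\vspace*{4pt}
\noindent{\bf Algorithm 1}
\vspace*{4pt}\hrule
\begin{enumerate}
\item {\em Transmit step:} Send $v_i[t-1]$ to every outgoing neighbor.
\item {\em Receive step:} Collect $r_i[t]$, using a default value for any missing message.
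\item {\em Update step:} Compute the safe interval $[l,h]$, and set
\begin{equation}
v_i[t]~=~l+\varphi(h-l)~=~h-\psi(h-l).
\label{e_rule}
\end{equation}
\end{enumerate}
\hrule\vspace*{8pt}

The first expression in (\ref{e_rule}) is non-decreasing in $h$, and the second is non-decreasing in $l$. Hence Algorithm 1 is monotone. It is also continuous and uniform. At alternate scales it puts almost all its weight on $l$ or almost all on $h$. As a result, low values travel far at one scale, and high values travel far at the next.

\section{Preliminaries}

The first two statements adapt the indistinguishability and propagation arguments of \cite{VTL}.

\begin{claim}
\label{c_safe}
Validity holds if and only if every $Z_i$ always returns a point of the safe interval.
\end{claim}
\begin{proof}
One of the $f+1$ largest received values comes from a fault-free node, so $h\le U[t-1]$. Likewise $l\ge\mu[t-1]$. This proves sufficiency.

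Conversely, fix a state $x$ and a received vector for node $i$. Declare the senders of the $f$ largest values faulty. Give the other incoming neighbors the values they are to send as inputs, and give all remaining nodes the input $x$. Then $U[0]=h$, so $Z_i$ must return at most $h$. The bound by $l$ is symmetric.
\end{proof}

We will often use Claim \ref{c_safe} in this form: if the state of a node is at most $y$, and at most $f$ received values exceed $y$, then its next state is at most $y$.

\begin{lemma}
\label{l_spread}
Let $a_0,\dots,a_n$ and $b_0,\dots,b_n$ be numbers with $a_0\le b_0$. Suppose that, for $0\le t<n$, the safe interval $[l,h]$ of each fault-free node $i$ in iteration $t+1$ satisfies
\[
h\ge a_t\ \Rightarrow\ v_i[t+1]\ge a_{t+1},
\qquad\quad
l\le b_t\ \Rightarrow\ v_i[t+1]\le b_{t+1}.
\]
Then $\mu[n]\ge a_n$ or $U[n]\le b_n$.
\end{lemma}
\begin{proof}
Let $L_t$ be the set of fault-free nodes with $v_i[t]<a_t$, and $R_t$ the set with $v_i[t]>b_t$. The sets $L_0$ and $R_0$ are disjoint. A safe interval contains the node's own state, so $L_{t+1}\subseteq L_t$ and $R_{t+1}\subseteq R_t$.

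If both sets are non-empty, one of them is not closed with respect to $\sF$. Suppose that it is $L_t$; the other case is symmetric. Then some node of $L_t$ has $f+1$ fault-free incoming neighbors outside $L_t$. This node has $h\ge a_t$, and so is not in $L_{t+1}$. Since $|L_0|+|R_0|\le n$, one of $L_n$ and $R_n$ is empty.
\end{proof}

\begin{lemma}
\label{l_profile}
Let $\gamma_1,\dots,\gamma_m$ be functions with $\gamma_j(l,x,h)\in[l,h]$ for $0\le l\le x\le h\le1$. Suppose that they are all non-decreasing, or all continuous. Then for any $0\le a\le b\le1$ there is a sequence $a=z_0\le z_1\le\dots\le z_{m+1}=b$ with
\[
z_j=\gamma_j(z_{j-1},z_j,z_{j+1}),\qquad 1\le j\le m.
\]
We call such a sequence a {\em profile} from $a$ to $b$.
\end{lemma}
\begin{proof}
The non-decreasing sequences with $z_0=a$ and $z_{m+1}=b$ form a compact convex set. They also form a complete lattice under the coordinatewise order. Map this set into itself by replacing $z_j$ with $\gamma_j(z_{j-1},z_j,z_{j+1})$, successively for $j=1,\dots,m$. An order-preserving self-map of a complete lattice has a fixed point \cite{Tarski}. So does a continuous self-map of a compact convex set, by Brouwer's theorem. Each coordinate is replaced only once, so a fixed point is a profile.
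\end{proof}

\section{Convergence Time of Algorithm 1}

\begin{lemma}
\label{l_block}
Under Algorithm 1, if $U[t]-\mu[t]\ge d_k$, then $U-\mu$ decreases by at least $d_{k+1}/4$ during the next $n$ iterations.
\end{lemma}
\begin{proof}
We may take $t=0$. Superscripts on $\varphi$ and $\psi$ denote iteration. Let $\alpha,\beta\ge0$ satisfy $\alpha+\beta\le U[0]-\mu[0]$. The rule (\ref{e_rule}) is non-decreasing in $l$ and $h$, and every safe interval lies in $[\mu[0],U[0]]$. Hence $h\ge\mu[0]+w$ gives a new state of at least $\mu[0]+\varphi(w)$, and $l\le U[0]-w$ gives a new state of at most $U[0]-\psi(w)$. So Lemma \ref{l_spread} applies with $a_t=\mu[0]+\varphi^t(\alpha)$ and $b_t=U[0]-\psi^t(\beta)$. It shows that $U-\mu$ decreases by at least $\min(\varphi^n(\alpha),\psi^n(\beta))$.

If $j$ is odd and $w\le d_j$, then $\varphi(w)\ge w-d_{j+1}$. Therefore
\[
\varphi^n(d_j/2)\ \ge\ d_j/2-nd_{j+1}\ =\ d_j/4 .
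\]
For even $j$ the same holds for $\psi$. Take $\alpha=d_j/2$ with $j$ the odd member of $\{k,k+1\}$, and $\beta=d_{j'}/2$ with $j'$ the even member.
\end{proof}

\begin{theorem}
\label{t_upper}
Let $0<\epsilon\le1/2$ and $\kappa=\min(n,1/\epsilon)$. In every feasible graph with $n$ nodes, Algorithm 1 satisfies validity and convergence, and
\[
\Time(\epsilon)=O\big(n^2\kappa\log_\kappa(1/\epsilon)\big).
\]
\end{theorem}
\begin{proof}
Validity follows from Claim \ref{c_safe}. Divide time into blocks of $n$ iterations. By Lemma \ref{l_block}, at most $\lceil4/d_1\rceil=\lceil16n\kappa\rceil$ blocks take $U-\mu$ from 1 to $d_0$, and finitely many blocks suffice from any starting value. For $k\ge1$, at most $4d_{k-1}/d_{k+1}=64n^2$ blocks take it from $d_{k-1}$ to $d_k$. This proves convergence.

If $\epsilon\ge1/n$, then $d_0=\epsilon$, and the time bound follows. Otherwise $\kappa=n$, and $d_k\le\epsilon$ for $k=\lceil\log_n(1/\epsilon)\rceil\le2\log_n(1/\epsilon)$.
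\end{proof}

\section{A Network with Slow Feedback}
\label{s_network}

Fix $n\ge60f$ and an integer $q$ with $1\le q\le f$. Put $m=\lfloor n/(48q)\rfloor$, so that $m\ge1$ and $m\ge n/(96q)$. The graph $G_q$ has the shape
\[
\mbox{core}\ \longrightarrow\ \mbox{module 1}\ \longrightarrow\ \mbox{module 2}\ \longrightarrow\ \mbox{delay line ending at node }\omega .
\]
The state of $\omega$ is fed back to both modules through a set $P$. All the sets introduced as parts of the graph are disjoint.

\paragraph{Core.} It consists of four sets $A,B,S_1,S_2$ of $f$ nodes each. Every core node listens to the other core nodes.

\paragraph{Feedback nodes.} For $i=1,2$ there are three sets.
\begin{itemize}
\item $A_i$ has $f$ nodes, each listening to $A\cup S_i\cup\{\omega\}$.
\item $B_i$ has $f$ nodes, each listening to $B\cup S_i\cup\{\omega\}$.
\item $P_i$ has $2f+1$ nodes, each listening to $A_i\cup B_i\cup\{\omega\}$.
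\end{itemize}
Put $P=P_1\cup P_2$.

\paragraph{Building blocks.} Each block is a single node.
\begin{itemize}
\item A {\em relay} of a node $u$ listens to $A\cup B\cup\{u\}$.
\item An {\em $A$-gate} on a set $X$, with $1\le|X|\le f$, listens to $X\cup P$ and to $f+1-|X|$ nodes of $A$. A {\em $B$-gate} uses $B$ in place of $A$.
\item A {\em collector} on $X$, with $1\le|X|\le f+1$, listens to $X\cup P$ and to $f+1-|X|$ nodes of each of $A$ and $B$.
\end{itemize}

\paragraph{Modules.} A module is attached to an outside node $u$, called its {\em entry}, and has $m$ stages. Put $Q_0=Q_{m+1}=\{u\}$. Stage $j$ consists of
\begin{itemize}
\item an $A$-gate on $Q_{j-1}$, and a relay of this gate, called the {\em low port};
\item a $B$-gate on $Q_{j+1}$, and a relay of this gate, called the {\em high port};
\item a set $Q_j$ of $q$ {\em probes}, each listening to $A\cup B$ and to the two ports;
\item a collector on the set formed by $Q_j$ and, if $j>1$, the collector of stage $j-1$.
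\end{itemize}
The {\em exit} of the module is the collector of stage $m$. The entry of module 1 is a node of $S_1$. The entry of module 2 is the exit of module 1.

\paragraph{Delay line.} The remaining $D$ nodes form a chain. The first is a relay of the exit of module 2, each later node is a relay of its predecessor, and the last is $\omega$. The core and the feedback nodes number $12f+2\le n/4$, and the modules have $2m(q+5)\le n/4$ nodes. So $D\ge n/2$.

\begin{claim}
\label{c_feasible}
The graph $G_q$ is feasible.
\end{claim}

\subsection{Correctness of Claim \ref{c_feasible}}

Fix $F$ with $|F|\le f$. At least $3f$ core nodes lie outside $F$, and a closed set that meets the core omits at most $f$ of them. Two such sets therefore intersect. It remains to show that a closed set $L$ that avoids the core is empty.

Call a node {\em cleared} if it is not in $L$. The core is cleared. A node is cleared if it has $f+1$ cleared incoming neighbors outside $F$, and in particular if it has $2f+1$ cleared incoming neighbors. We first show that all of $P_1$ or all of $P_2$ is cleared.
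\begin{itemize}
\item {\bf Case 1: $F\ne A$ and $F\ne B$.} Associate with $i\in\{1,2\}$ the three sets $A\cup S_i$, $B\cup S_i$ and $A_i\cup B_i$, each of size $2f$. Suppose that a set with index 1 and a set with index 2 both contain $f$ nodes of $F$. Then $F$ has size $f$ and lies in their intersection, which is $A$, $B$ or empty. This is impossible. So for some $i$, each of the three sets has $f+1$ nodes outside $F$. Then $A_i$ and $B_i$ are cleared, and hence so is $P_i$.

\item {\bf Case 2: $F=A$.} Consider a module whose entry is cleared. For $j=m,m-1,\dots,1$, the $B$-gate, the high port and the probes of stage $j$ are cleared, in this order. The collectors are then cleared in turn. This applies to module 1 and then to module 2. The delay line follows, then the sets $A_i$ and $B_i$, and then $P$.

\item {\bf Case 3: $F=B$.} Argue as in Case 2, with $A$-gates and low ports, for $j=1,\dots,m$.
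\end{itemize}
Now every gate and every collector has $2f+1$ cleared incoming neighbors. The same then holds, in order, for the ports, the probes, the delay line, the sets $A_i$ and $B_i$, and $P$. Thus $L$ is empty, which proves Claim \ref{c_feasible}.

\subsection{Rising and Falling Executions}

Fix any algorithm for $G_q$. A {\em rising execution with source $s\in[0,1]$} is one of the following form.
\begin{itemize}
\item The faulty set is $A$, and the other core nodes have input $s$.
\item The ports and probes of module 1 have inputs in $[0,s]$. All other non-core nodes have input 0.
\item The faulty nodes send 0 to every probe. To any other node they send that node's own current state.
\end{itemize}
Let $\Tu(y)$ be the first time at which the state of $\omega$ exceeds $y$, or $\infty$ if there is none. This function is non-decreasing. By Claim \ref{c_safe}, the fault-free core nodes stay at $s$. Hence
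\begin{equation}
\Time(\epsilon)\ge\Tu(y)\quad\mbox{whenever}\quad s-y>\epsilon .
\label{e_time}
\end{equation}

In a {\em falling execution with source $s$}, the faulty set is $B$, and it sends 1 to the probes. The non-core inputs are 1, except that the ports and probes of module 1 have inputs in $[s,1]$. The rest of the definition is unchanged. Let $\Td(y)$ be the first time at which the state of $\omega$ is less than $y$.

Every argument below about rising executions has a mirror image for falling executions. To obtain it, exchange $A$ with $B$, exchange the two kinds of port, reverse the order of the stages, and reflect values by $x\mapsto1-x$. The order in which the collectors are chained plays no role.

We say that a node is {\em below $y$ until $t$} if its state is at most $y$ at times $0,\dots,t$.

\begin{lemma}
\label{l_blocks}
Consider a rising execution, a number $y\ge0$, and a finite time $t\le\Tu(y)$.
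\begin{enumerate}
\item[(a)] Every node of $P$ and every $A$-gate is below $y$ until $t$.
\item[(b)] A $B$-gate or collector on $X$ is below $y$ until $t$, provided that at each time before $t$ some node of $X$ has state at most $y$.
\item[(c)] If a node and its relay both have state at most $y$, then so does the relay after one more iteration. If the relay had state exactly $y$, it keeps this state.
\item[(d)] If the exit of either module is below $y$ until $t$, then $\Tu(y)\ge t+D$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on time and Claim \ref{c_safe}. A faulty node never sends more than $y$ to a node whose state is at most $y$. So it suffices to count the fault-free neighbors that may exceed $y$.

(a) The state of $\omega$ is at most $y$ before time $t$. For a node of $A_i$, only $S_i$ may exceed $y$. For a node of $P_i$, only $B_i$ may. For an $A$-gate on $X$, only $X$ may. Each of these sets has at most $f$ nodes.

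(b) At most $(|X|-1)+(f+1-|X|)=f$ neighbors exceed $y$.

(c) Only $B$ may exceed $y$. If the relay has state $y$, then at most one received value is less than $y$, apart from those of $B$. When $s\ge y$, the safe interval is therefore $\{y\}$. The case $s<y$ cannot occur, since no fault-free state exceeds $s$.

(d) If the exit of module 1 is below $y$ until $t$, then so is every node of module 2, since only $B$ may send such a node more than $y$. In either case, then, the exit of module 2 is below $y$ until $t$. By (c), the $i$-th node of the delay line is below $y$ until $t+i$.
\end{proof}

Part (d) with $t=0$ gives $\Tu(y)\ge D$ for all $y\ge0$.

For a probe, let $\gamma(l,x,h)$ be its next state when its own state is $x$, its low and high ports send $l$ and $h$, the nodes of $A$ send 0, and the nodes of $B$ send 1. By Claim \ref{c_safe}, we have $\gamma(l,x,h)\in[l,h]$ for $0\le l\le x\le h\le1$. A probe receives exactly these values from $A\cup B$ both in a rising execution with source 1 and in a falling execution with source 0. These values therefore do not tell it which way to move.

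\section{Lower Bound for Monotone Algorithms}

In this section $q=1$ and the algorithm is monotone. All non-core inputs are 0 in a rising execution, and 1 in a falling execution. An execution is then determined by its direction and its source $s$, and we write $\Tu_s$ and $\Td_s$. The probe of stage $j$ has its own function $\gamma_j$, so Lemma \ref{l_profile} provides profiles for each module.

\begin{lemma}
\label{l_barrier}
Let $z$ be a profile of a module from $a$ to $b$. Let $1\le j\le m$, and let $t\le\Tu_s(z_{j-1})$ be finite. If the entry of the module is below $b$ until $t$, then its exit is below $z_j$ until $t$.
\end{lemma}
\begin{proof}
We claim that until $t$, in every stage $i\ge j$, the $A$-gate and low port are below $z_{j-1}$, the $B$-gate and high port are below $z_{i+1}$, and the probe is below $z_i$.

This holds at time 0. In the induction step, Lemma \ref{l_blocks}(a)--(c) gives the bounds on the gates and ports. The probe receives 0 from $A$ and $s\le1$ from $B$. Since $z_{j-1}\le z_{i-1}$, monotonicity bounds its next state by $\gamma_i(z_{i-1},z_i,z_{i+1})=z_i$. This proves the claim.

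Finally, apply Lemma \ref{l_blocks}(b), with $y=z_j$, to the collectors of stages $j,\dots,m$.
\end{proof}

The next lemma shows that each gap of a profile delays $\omega$ in both directions. It also shows that module 2 multiplies the delay in at least one direction.

\begin{lemma}
\label{l_two}
Let $z$ be a profile of module 1 from $a$ to $b$, and let $1\le j\le m$. Then
\begin{align}
\Tu_s(z_j)&\ge\Tu_s(z_{j-1})+D\qquad\mbox{for all }s\le b,\label{e_up}\\
\Td_s(z_j)&\ge\Td_s(z_{j+1})+D\qquad\mbox{for all }s\ge a.\label{e_down}
\end{align}
At least one of these two statements remains true when $D$ is replaced by $Dm/2$.
\end{lemma}
\begin{proof}
The entry of module 1 stays at $s$. So Lemmas \ref{l_barrier} and \ref{l_blocks}(d) give (\ref{e_up}), and (\ref{e_down}) is its mirror image.

Take a profile $z'$ of module 2 from $z_{j-1}$ to $z_{j+1}$. Suppose first that $z'_1,\dots,z'_p\le z_j$ for some $p$ with $m/2\le p\le m$. Let $s\le b$ and $1\le i\le p$, and let $t\le\Tu_s(z'_{i-1})$ be finite. Then $t\le\Tu_s(z_j)$.

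The exit of module 1 is below $z_{j+1}$ until $t$. For $j<m$ this follows from Lemma \ref{l_barrier}. For $j=m$ it holds because no fault-free state exceeds $s$. Lemma \ref{l_barrier} now applies to module 2, and shows that its exit is below $z'_i$ until $t$. Hence
\[
\Tu_s(z'_i)\ge\Tu_s(z'_{i-1})+D .
\]
Chaining these inequalities for $i=1,\dots,p$ gives (\ref{e_up}) with $Dm/2$.

Otherwise, at least $m/2$ of $z'_1,\dots,z'_m$ are at least $z_j$. The mirror argument then gives (\ref{e_down}) with $Dm/2$.
\end{proof}

A profile may be concentrated near its ends, where a delay says little about $U-\mu$. We deal with this by varying both ends.

\begin{lemma}
\label{l_scale}
Let $1\le K\le m$ be an integer, and put $\Delta=DmK/12$. Every interval $[u,v]\subseteq[0,1]$ with $u<v$ has a subinterval $[u',v']$ of length $(v-u)/(3K)$ for which one of the following holds.
\begin{enumerate}
\item[(i)] $\Tu_s(u')\ge\Tu_s(u)+\Delta$ for all $s\in[u',v']$.
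\item[(ii)] $\Td_s(v')\ge\Td_s(v)+\Delta$ for all $s\in[u',v']$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\eta=(v-u)/(3K)$, $a_i=u+i\eta$ and $b_i=v-i\eta$. Then $a_K+\eta\le b_K$. For each pair $(i,i')$ with $0\le i,i'<K$, choose a profile $z$ of module 1 from $a_i$ to $b_{i'}$. At least $m/3$ of the terms $z_1,\dots,z_m$ lie in one of the intervals
\[
[a_i,a_{i+1}],\qquad[a_{i+1},b_{i'+1}],\qquad[b_{i'+1},b_{i'}].
\]
Call the pair {\em low}, {\em central} or {\em high} accordingly.
\begin{itemize}
\item {\bf Case 1: Some pair is central.} For at least $m/6$ of the terms in the middle interval, Lemma \ref{l_two} strengthens the same inequality. If this is (\ref{e_up}), then for all $s\le b_{i'}$,
\[
\Tu_s(b_{i'+1})\ \ge\ \Tu_s(a_i)+Dm^2/12\ \ge\ \Tu_s(u)+\Delta .
\]
So (i) holds for $[b_{i'+1},b_{i'}]$. If it is (\ref{e_down}), then (ii) holds for $[a_i,a_{i+1}]$.

\item {\bf Case 2: For every $i$, some pair $(i,i')$ is low.} By (\ref{e_up}), we have $\Tu_s(a_{i+1})\ge\Tu_s(a_i)+Dm/3$ for all $i<K$ and all $s\le b_K$. So (i) holds for $[a_K,a_K+\eta]$.

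\item {\bf Case 3: Neither case applies.} Then, for some $i$, all the pairs $(i,i')$ are high. By (\ref{e_down}), we have $\Td_s(b_{i'+1})\ge\Td_s(b_{i'})+Dm/3$ for all $i'<K$ and all $s\ge a_K$. So (ii) holds for $[b_K-\eta,b_K]$.
\end{itemize}
These cases are exhaustive.
\end{proof}

\begin{theorem}
\label{t_monotone}
Let $1\le f\le n/60$, $0<\epsilon\le1/4$ and $\kappa=\min(n,1/\epsilon)$. Every monotone algorithm for the feasible $n$-node graph $G_1$ satisfies
\[
\Time(\epsilon)\ \ge\ c\,n^2\kappa\log_\kappa(1/\epsilon),
\]
where $c>0$ is an absolute constant.
\end{theorem}
\begin{proof}
Let $K=\min(m,\lfloor1/(4\epsilon)\rfloor)$. Then $K\ge\kappa/96$, $3K\le\kappa$ and $3K<1/\epsilon$. Let $k$ be the largest integer with $(3K)^k<1/\epsilon$. Then $k\ge1$, and so $2k\ge k+1\ge\log_\kappa(1/\epsilon)$.

Starting from $[0,1]$, apply Lemma \ref{l_scale} $k$ times. This gives nested intervals, the last of which, $[u,v]$, has length $(3K)^{-k}>\epsilon$. One of the two alternatives occurs at least $k/2$ times.

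If it is (i), take $s=v$, which lies in all the intervals. Since $\Tu_s$ is non-decreasing, the delays add up to $\Tu_s(u)\ge k\Delta/2$. If it is (ii), take $s=u$ and obtain $\Td_s(v)\ge k\Delta/2$. By (\ref{e_time}) or its mirror image,
\[
\Time(\epsilon)\ge kDmK/24 .
\]
The theorem follows from $D\ge n/2$ and $m\ge n/96$.
\end{proof}

\section{Lower Bounds without Monotonicity}

Upper bounds on the ports no longer control a probe, since an arbitrarily small change at a port can carry a message. We therefore hold the ports at {\em exact} values, using Lemma \ref{l_blocks}(c). In this section, rising executions have source 1, falling executions have source 0, and all stages belong to module 1.

\subsection{Frozen Stages}

\begin{definition}
\label{d_setting}
Let $0\le l\le e\le h\le1$, and let each probe of a stage iterate its map $x\mapsto\gamma(l,x,h)$. The triple $(l,e,h)$ is a {\em setting} of the stage if both of the following hold.
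\begin{itemize}
\item For some starting states in $[l,h]$, at each time $0,\dots,n^2$ some probe has state at most $e$.
\item For some starting states in $[l,h]$, at each time $0,\dots,n^2$ some probe has state at least $e$.
\end{itemize}
\end{definition}

\begin{lemma}
\label{l_ladder}
Write $(l_j,e_j,h_j)$ for a setting of stage $j$.
\begin{enumerate}
\item[(i)] Suppose that stages $1,\dots,m$ have settings with $h_m=1$ and $e_{j+1}\le h_j$ for $j<m$. Then there is a rising execution in which, for all $j$,
\[
\Tu(e_j)\ge\min(\Tu(y),n^2)+D\qquad\mbox{whenever }0\le y\le\min(l_j,\dots,l_m).
\]
\item[(ii)] Suppose that stages $1,\dots,p$, where $p\le m$, have settings with $l_1=0$ and $l_{j+1}\le e_j$ for $j<p$. Then there is a falling execution in which, for all $j\le p$,
\[
\Td(e_j)\ge\min(\Td(y),n^2)+D\qquad\mbox{whenever }\max(h_1,\dots,h_j)\le y\le1.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
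(i) Give the ports of stage $i$ the inputs $l_i$ and $h_i$. Give its probes the starting states from the first item of Definition \ref{d_setting}. Fix $j$ and $y$, and let $t=\min(\Tu(y),n^2)$.

We show by induction that the ports of all stages $i\ge j$ keep their inputs until time $t$. As long as they do, the probes of stage $i$ iterate their maps $\gamma(l_i,\cdot,h_i)$, so at each time one of them is at most $e_i$. By Lemma \ref{l_blocks}(a), the $A$-gate of stage $i$ is below $y\le l_i$. The $B$-gate is below $h_i$. For $i=m$ this is trivial, and for $i<m$ it follows from Lemma \ref{l_blocks}(b) and $e_{i+1}\le h_i$. By Lemma \ref{l_blocks}(c), both ports keep their states for one more iteration. This completes the induction.

At each time up to $t$, some probe of stage $j$ is therefore at most $e_j$. Also $t\le\Tu(e_j)$, since $y\le e_j$. By Lemma \ref{l_blocks}(b), the exit of module 1 is below $e_j$ until $t$. Now apply Lemma \ref{l_blocks}(d).

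(ii) This is the mirror argument. For a given $j$ it uses only stages $1,\dots,j$, so the ports and probes of the stages after $p$ can have input 1.
\end{proof}

We will apply (i) only with $y\le1/2$, and (ii) only with $y\ge1/2$. Let $\epsilon<1/2$. If the relevant time $\Tu(y)$ or $\Td(y)$ exceeds $n^2$, then so does $\Time(\epsilon)$, by (\ref{e_time}) or its mirror image. In the next two proofs we may therefore drop the minimum with $n^2$.

\begin{theorem}
\label{t_continuous}
Let $1\le f\le n/60$ and $\epsilon<1/2$. Every continuous algorithm for $G_1$ satisfies $\Time(\epsilon)\ge n^2/384$.
\end{theorem}
\begin{proof}
Take a profile $z$ of module 1 from 0 to 1. The probe of stage $j$ stays at $z_j$ when its ports hold $z_{j-1}$ and $z_{j+1}$. So $(z_{j-1},z_j,z_{j+1})$ is a setting, and these settings satisfy both hypotheses of Lemma \ref{l_ladder}.

If at least $m/2$ of $z_1,\dots,z_m$ are at most $1/2$, then part (i), with $y=z_{j-1}$, gives $\Tu(1/2)\ge Dm/2$. Otherwise part (ii), with $y=z_{j+1}$, gives $\Td(1/2)\ge Dm/2$. Finally, $Dm/2\ge n^2/384$.
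\end{proof}

\subsection{Arbitrary Uniform Algorithms}

Now let $f\ge4\log_2n$ and $q=\lceil4\log_2n\rceil$, and fix a uniform algorithm for $G_q$. All probes have the same function $\gamma$. A probe need not have a state at which it rests. For instance, it may keep a private clock in its digits and alternate between its two ports. The next lemma defeats such behavior by starting the $q$ probes out of phase.

\begin{lemma}
\label{l_median}
For all $0\le l\le h\le1$ there is a number $e(l,h)\in[l,h]$ such that $(l,e(l,h),h)$ is a setting of every stage.
\end{lemma}
\begin{proof}
Let $x_0=l$ and $x_{t+1}=\gamma(l,x_t,h)$. Let $e$ be a median of the $4n^2$ terms $x_0,\dots,x_{4n^2-1}$. Start each probe at $x_\sigma$, where $\sigma$ is chosen uniformly from $\{0,\dots,3n^2-1\}$, independently for different probes.

At a fixed time $t\le n^2$, a given probe exceeds $e$ with probability at most $2n^2/(3n^2)=2/3$. So the probability that all $q$ probes exceed $e$ together, at one or more of these times, is at most
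\[
(n^2+1)(2/3)^q\ \le\ 2n^{2-2.3}\ <\ 1,
\]
as $n\ge60$. This proves the first item of Definition \ref{d_setting}. The second is symmetric.
\end{proof}

The function $e$ is arbitrary, so an exact profile may not exist. The following proof uses the infimum of a family of one-sided profiles instead.

\begin{theorem}
\label{t_uniform}
Let $4\log_2n\le f\le n/60$, $q=\lceil4\log_2n\rceil$ and $\epsilon<1/2$. Every uniform algorithm for the feasible $n$-node graph $G_q$ satisfies
\[
\Time(\epsilon)\ \ge\ \frac{n^2}{1536\,q}\ =\ \Omega\!\left(\frac{n^2}{\log n}\right).
\]
\end{theorem}
\begin{proof}
A {\em view} is a pair $(l,h)$ with $0\le l\le h\le1$. Assigning a view to a stage gives that stage the setting of Lemma \ref{l_median}.

Let $\sZ$ be the set of sequences $0=z_0\le z_1\le\dots\le z_{m+1}=1$ in which every index $1\le j\le m$ has a {\em witness}: a view $(l,h)$ with
\[
l\ge z_{j-1},\qquad h\ge z_{j+1},\qquad e(l,h)\le z_j .
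\]
The set $\sZ$ contains $(0,1,\dots,1)$. It also contains the coordinatewise minimum of any two of its members: at index $j$, use the witness of the member with the smaller $j$-th term. For $0\le j\le m+1$, define
\[
X_j=\{y\in[0,1]\ :\ y\ge z_j\mbox{ for some }z\in\sZ\}.
\]
Each $X_j$ is an interval that contains 1, and $[0,1]=X_0\supseteq X_1\supseteq\dots\supseteq X_{m+1}$. For every view and every $1\le j\le m$,
\begin{equation}
l\in X_{j-1}\ \mbox{ and }\ h\in X_{j+1}\quad\Longrightarrow\quad e(l,h)\in X_j .
\label{e_closure}
\end{equation}
Indeed, taking a minimum gives $z\in\sZ$ with $z_{j-1}\le l$ and $z_{j+1}\le h$. If $e(l,h)\ge z_j$, we are done. Otherwise, lower $z_j$ to $e(l,h)$. The sequence remains non-decreasing, $(l,h)$ is a witness for $j$, and the other witnesses remain valid.

Put $k=\lfloor m/4\rfloor$. There are three cases.

\medskip\noindent{\bf Case 1: $1/2\in X_k$.}
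Choose $z\in\sZ$ with $z_k\le1/2$, and assign to each stage its witness. Then $h_m=1$ and $e_{j+1}\le z_{j+1}\le h_j$. Lemma \ref{l_ladder}(i), with $y=z_{j-1}$, gives $\Tu(z_j)\ge\Tu(e_j)\ge\Tu(z_{j-1})+D$ for $1\le j\le k$. Since $\Tu(0)\ge D$, we obtain $\Tu(1/2)\ge(k+1)D$.

\medskip
In the other two cases $k\ge1$ and $X_k\subseteq(1/2,1]$.

\medskip\noindent{\bf Case 2: The sets $X_k,\dots,X_{2k+1}$ are distinct.}
Choose $y_j\in X_j-X_{j+1}$ for $k\le j\le2k$. These numbers increase, and they exceed $1/2$. To stages $j=1,\dots,2k-1$, assign the views defined by
\[
h_j=y_{\max(k,j+1)},\qquad l_1=0,\qquad l_{j+1}=e_j=e(l_j,h_j).
\]
We have $h_j\in X_{j+1}$, so (\ref{e_closure}) and induction give $e_j\in X_j$. For $k<j<2k$ it follows that $e_j>y_{j-1}$. Lemma \ref{l_ladder}(ii) then gives
\[
\Td(y_{j-1})\ \ge\ \Td(e_j)\ \ge\ \Td(y_{j+1})+D .
\]
Chaining these for $j=k+1,k+3,\dots$, we obtain $\Td(1/2)\ge(\lfloor k/2\rfloor+1)D$.

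\medskip\noindent{\bf Case 3: Two consecutive sets among $X_k,\dots,X_{2k+1}$ are equal.}
Call this set $X$, and let $r$ be the least index with $X_r=X$. Then $1\le r\le2k$ and $X_{r+1}=X$.

If $r\le2$, put $\lambda=0$. If $r\ge3$, choose $y\in X_{r-1}-X$. Assign to stages $j=1,\dots,r-2$ the views $(l_j,y)$, where $l_1=0$ and $l_{j+1}=e(l_j,y)$, and put $\lambda=e(l_{r-2},y)$. By (\ref{e_closure}), $\lambda\in X_{r-2}$. In either case, $\lambda$ and all port values assigned so far are smaller than every point of $X$.

For $h\in X$ we have $e(\lambda,h)\in X_{r-1}$. This is trivial if $r=1$, and follows from (\ref{e_closure}) otherwise. Since also $h\in X_{r+1}$, another use of (\ref{e_closure}) shows that
\[
\pi(h):=e\big(e(\lambda,h),h\big)\in X,\qquad\pi(h)\le h .
\]
Put $w_0=1$ and $w_{i+1}=\pi(w_i)$. For $i=k-1,k-2,\dots,0$, assign to the next two stages the views
\[
(\lambda,w_i)\qquad\mbox{and}\qquad\big(e(\lambda,w_i),w_i\big).
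\]
At most $4k\le m$ stages are used in all. The hypothesis of Lemma \ref{l_ladder}(ii) holds, because $\lambda\le\pi(w_i)$. The high ports are non-decreasing from stage to stage. Applying the lemma to the second stage of each pair gives $\Td(w_{i+1})\ge\Td(w_i)+D$. As $w_k\in X$ exceeds $1/2$, we obtain $\Td(1/2)\ge(k+1)D$.

\medskip
In every case, $\Time(\epsilon)\ge(\lfloor m/8\rfloor+1)D\ge Dm/8\ge n^2/(1536q)$.
\end{proof}

\section{Extension of Above Results}
\label{s_extend}

\paragraph{Time-varying graphs.} The proof of Lemma \ref{l_spread} uses feasibility separately in each iteration. Theorem \ref{t_upper} therefore also holds when the edges change over time, provided that the graph of each iteration is feasible.

\paragraph{A clock gives linear time.} Suppose that the update may depend on the iteration number, as in the amortized algorithms of \cite{CFN}. Divide time into phases of $n$ iterations. In phase $k$, let each node move to a point of its safe interval that is closest to the set of odd multiples of $2^{-k}$.

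Assume that the phase starts with all fault-free states in a dyadic interval of length $2^{1-k}$, with midpoint $c$. Then each node moves to the point of its safe interval closest to $c$. By Lemma \ref{l_spread}, with $a_t=b_t=c$, the phase ends with all fault-free states in one half of the dyadic interval. So $n\lceil\log_2(1/\epsilon)\rceil$ iterations suffice in every feasible graph, with the same messages and the same validity condition.

\paragraph{Rules that do not know $n$.} Algorithm 1 depends on $n$, while the trimmed mean does not. For uniform monotone rules, ignoring $n$ has a price. Let $H_m$ consist of the core of Section \ref{s_network}, probes $g_1,\dots,g_m$, and a relay $\omega$ of $g_m$. Probe $g_j$ listens to $A\cup B\cup\{g_{j-1},\omega\}$, where $g_0$ is a node of $S_1$. In the order just listed, each non-core node has $2f+1$ earlier incoming neighbors. So every non-empty closed set meets the core, and $H_m$ is feasible.

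\begin{theorem}
\label{t_oblivious}
Suppose that the same uniform monotone rule is used in $H_1$ and $H_m$. Let $\rho$ be the supremum of $U[m]-\mu[m]$ over executions in $H_1$ with inputs in $[0,1]$. Then, in $H_m$, we have $\Time(\epsilon)\ge1/(2\rho)$ for all $\epsilon<1/2$.
\end{theorem}
\begin{proof}
Define rising and falling executions as before, with all non-core inputs equal to 0 and 1 respectively. Fix $b\in[0,1]$. Let $y_0=0$, and let $y_{j+1}\in[y_j,b]$ be a fixed point of $\gamma(y_j,\cdot,b)$, given by Lemma \ref{l_profile}.

In the rising execution of $H_1$ with source $b$, induction shows that $g_1$ and $\omega$ are at most $y_t$ at time $t$. Hence $y_m\ge b-\rho$.

In the falling execution of $H_m$ with source 0, induction shows that each $g_j$ is at least $y_j$ until time $\Td(b)$. Hence $\Td(y_m)\ge\Td(b)+1$. Use this for $b=1,1-\rho,1-2\rho,\dots$, together with $\Td(1)\ge1$. It follows that $\Td(1/2)\ge1/(2\rho)$, where $1/0$ is read as $\infty$.
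\end{proof}

In particular, suppose that a uniform monotone rule does not depend on $n$ and converges geometrically in $H_1$. Then, for fixed $f$, its worst-case time is exponential in $n$. This applies to the trimmed mean, whose geometric convergence is proved in \cite{VTL,Matrix}.

\section{Summary}

For $1\le f\le n/60$ and inputs in $[0,1]$, we determined the optimal worst-case convergence time of monotone IABC algorithms up to a constant factor, for every $\epsilon\le1/4$. For fixed $\epsilon<1/2$, quadratic time is optimal among continuous algorithms. When $f\ge4\log_2n$, it is also optimal up to a logarithmic factor among all uniform algorithms.

Two questions remain open. We have not determined the dependence on $\epsilon$ for non-monotone algorithms. Our lower bounds also do not cover an algorithm that is neither monotone nor continuous, if it is non-uniform or if $f<4\log_2n$.

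\end{document}
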